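# Error floors: How much distribution shift costs a semi-private learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-private learner receives private labelled data and public unlabelled data. If the two distributions are at total variation distance at most $\eta$, how small can the error be made with arbitrarily many samples? We determine all possible answers. For every PAC learnable class with $K$ labels, under pure or approximate differential privacy, the optimal error is the maximum of some of the curves
$$\eta-\frac{(1-i(1-\eta))_+}{j},\qquad 1\le i\le j\le K .$$
Conversely, every such maximum is the optimal error of some class. With two labels there are exactly three possibilities: $0$, $\eta/2$ and $\min\{\eta,1/2\}$. For linear classifiers the answer is $(1-1/K)\eta$.

## 1 Introduction

Differential privacy (DP) [12] rules out learning some very simple classes, including thresholds on an infinite ordered set [2]. Public unlabelled data removes this obstacle: with a public sample from the same distribution, every class of finite VC dimension becomes learnable [1, 4]. This is known as semi-private learning. However, public data often comes from volunteers, who need not resemble everyone else.

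Pinto, Hu, Yang and Sanyal [19] therefore introduced *$\eta$-TV tolerant* learners, which must succeed whenever the public distribution is within total variation (TV) distance $\eta$ of the private one. For large margin low rank distributions, they state a guarantee in which the error tends to zero while $\eta$ stays fixed. The generic learner of [1], by contrast, guarantees only an error close to $\eta$.

We ask what lies between these two behaviours. Call the least error that an $\eta$-TV tolerant learner can approach the *error floor* of the class. Without privacy the floor is zero, and without shift it is zero too. One might expect it to vary continuously from class to class. We show that, for each number of labels, only finitely many curves are possible.

Our contributions are as follows.

- We prove that every floor is a maximum of explicit piecewise linear curves. Any learner that beats one of these values, however slightly, can be improved to reach the next one.
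- We prove that every such maximum occurs, even under approximate DP with unlimited public data.
- We compute the floor of linear classifiers and approach it with polynomially many samples.

## 2 Semi-Private Learning under Distribution Shift

Let $\mathcal X$ be countable and $\mathcal Y=[K]$, with $K\ge2$. A nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is *learnable* if the number of labellings it induces on $N$ points is bounded by a polynomial in $N$. This is equivalent to non-private PAC learnability.

### 2.1 The error floor

An *instance* $(h,P,Q)$ consists of a target $h\in\mathcal H$ and two distributions on $\mathcal X$. The private dataset $S^L$ is drawn i.i.d. from $P$ and labelled by $h$. The public dataset $S^U$ is drawn i.i.d. from $Q$. The instance is *$\eta$-shifted* if $\mathrm{TV}(P,Q)\le\eta$.

The error of a classifier $g$, which need not lie in $\mathcal H$, is $\mathrm{err}(g)=P(g\ne h)$. We allow randomised predictions, since fixing their coins independently at each $x$ preserves the expected error.

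**Definition 1 (Semi-private scheme).** Fix $\epsilon>0$. A *scheme* is a sequence of algorithms $\mathcal A_n$, each receiving $n$ private and $n$ public examples, such that
$$\mathbb P[\mathcal A_n(S^L,S^U)\in E]\le e^\epsilon\,\mathbb P[\mathcal A_n(\tilde S^L,S^U)\in E]+\delta_n$$
for all events $E$, all $S^U$, and all $S^L,\tilde S^L$ differing in one entry. In the *pure* regime $\delta_n=0$. In the *approximate* regime $\delta_n=n^{-\omega(1)}$.

All our results hold in each regime.

**Definition 2 (Error floor).** For $\eta\in[0,1]$,
$$e_{\mathcal H}(\eta)=\inf_{\text{schemes}}\ \limsup_{n\to\infty}\ \sup_{\eta\text{-shifted instances}}\ \mathbb E\,\mathrm{err}\big(\mathcal A_n(S^L,S^U)\big).$$

For integers $1\le i\le j\le K$, we write throughout
$$u=1-\eta,\qquad r=(1-iu)_+,\qquad \phi_{i,j}(\eta)=\eta-\frac rj .$$
Note that
$$0\le\eta-r\le(i-1)u,\qquad 1-\phi_{i,j}(\eta)=u+\frac rj. \tag{1}$$

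To see where these curves come from, suppose the shared mass $u$ lies in a region where its label cannot be told apart from $i-1$ others. An adversary can put mass up to $u$ on each of those labels without raising the learner's accuracy. It puts the remaining mass $r$ in a region where $j$ labels cannot be told apart. The best accuracy is then $u+r/j$.

### 2.2 Refining a partition with a semi-private learner

Our main tool turns a learner that beats $\phi_{i,j}$ into one that outputs short lists of labels. It maintains a partition of $\mathcal X$ and imitates the adversary above inside the cells. To do well, the learner must split the cells informatively, and this can happen only boundedly often.

There are $K+1$ *sources* of data: $\mu_0=Q$, and for each label $y$ the restriction $\mu_y$ of $P$ to $\{h=y\}$. Their sum is $\mu=P+Q$.

**Algorithm 1.** *Input:* a learner $\mathcal A_n$, a shift $\eta$, a pair $(i,j)$ with $j\ge2$, a guess $\hat h$ for the labels of public points, a tolerance $\kappa\in(0,1)$, and a number of rounds $R$.

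Put $M=K^{R+1}$. Start from the partition into level sets of $\hat h$, and repeat the following $R$ times on fresh data.

1. For each cell $B$ and source $s$, estimate $\mu_s(B)$ by its frequency among $n$ examples. Add Laplace noise of scale $2/(\epsilon n)$ if $s\ge1$, and clip at zero. Call the result $\hat\mu_s(B)$, and put $\hat\mu=\sum_s\hat\mu_s$.
2. Call $s$ *present* in $B$ if $\hat\mu_s(B)\ge\kappa\hat\mu(B)+\kappa/M$. On $B$, let $L$ be the set of present labels, or $\{1\}$ if there are none.
3. Let $\mathcal U$ consist of the cells where $0$ is present and $|L|\ge i$. Let $\mathcal V$ consist of the cells where $|L|\ge j$. If $\hat\mu(\mathcal U)<\kappa$ or $\hat\mu(\mathcal V)<\kappa$, **return** $L$.
4. Run $\mathcal A_n$ on the balanced instance below, and split every cell by the value of the resulting classifier $g$.

If no round returns, output $L\equiv\mathcal Y$.

**The balanced instance $(h,P',Q')$.** Cells are drawn from $\mathcal U$ or $\mathcal V$ with probability proportional to $\hat\mu$. For $Q'$, draw $B\in\mathcal U$ and then a point from $\mu_0(\cdot\mid B)$. For $P'$:

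- With probability $u$, draw from $Q'$.
- With probability $\eta-r$, draw $B\in\mathcal U$, then $y$ uniformly from $i-1$ fixed present labels other than $\hat h(B)$, then a point from $\mu_y(\cdot\mid B)$.
- With probability $r$, draw $B\in\mathcal V$, then $y$ uniformly from $j$ fixed present labels, then a point from $\mu_y(\cdot\mid B)$.

To simulate a draw from $\mu_s(\cdot\mid B)$, take the first matching example in a fresh block of $n$ examples, or a fixed default if there is none. Public points placed in the labelled input are labelled by $\hat h$.

## 3 Theoretical Results

### 3.1 Problem setting

A *list predictor* assigns a nonempty set $L(x)\subseteq\mathcal Y$ to each $x$. Define
$$\Lambda_{i,j}(L)=P\big(h(x)\notin L(x)\big)+\min\big\{Q(|L|\ge i),\ P(|L|\ge j)\big\}.$$

**Definition 3 (Easy and hard pairs).** A pair $1\le i\le j\le K$ is *easy* for $\mathcal H$ if, for every $\kappa>0$, some scheme outputs a list predictor with
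$$\limsup_{n\to\infty}\ \sup_{(h,P,Q)}\ \mathbb E\,\Lambda_{i,j}(L)\le\kappa .$$
The supremum is over all instances, with no bound on the shift. The other pairs are *hard*, and they form the set $\Gamma(\mathcal H)$.

This definition does not involve $\eta$. The pair $(1,1)$ is always hard, since $\Lambda_{1,1}\ge1$.

### 3.2 Error floor analysis

**Theorem 1.** *For every learnable class $\mathcal H$ and every $\eta\in[0,1]$,*
$$e_{\mathcal H}(\eta)=\max_{(i,j)\in\Gamma(\mathcal H)}\phi_{i,j}(\eta).$$

The next result shows that there is no further restriction.

**Theorem 2.** *For every nonempty set $\Gamma$ of pairs $1\le i\le j\le K$, there is a learnable class whose floor is $\max_{\Gamma}\phi_{i,j}$ in both regimes. For this class, every $(\epsilon,\delta)$-DP learner with $n$ private examples and any number of public examples has worst-case expected error at least $\max_\Gamma\phi_{i,j}(\eta)-2n\delta$ on $\eta$-shifted instances.*

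Evaluating the curves gives the following.

**Corollary 3.**

1. *For $K=2$, the floors are exactly $0$, $\eta/2$ and $\min\{\eta,1/2\}$.*
2. *On $[0,1/2]$ every floor is linear. The possible slopes are exactly $0,\frac12,\frac23,\dots,1-\frac1K$ and $1$.*
3. *If $e_{\mathcal H}(\eta)<\eta/2$ for a single $\eta>0$, then $\mathcal H$ is privately learnable without public data.*

For the last item, every curve other than $\phi_{1,1}=0$ is at least $\eta/2$. Hence $e_{\mathcal H}(1)=0$, and at $\eta=1$ the public sample can be replaced by copies of a fixed point.

For $K=3$ there are seven floors. One of them, $\max\{\phi_{2,2},\phi_{1,3}\}$, is neither convex nor concave. It equals $\eta$ on $[0,\frac12]$, stays at $\frac12$ on $[\frac12,\frac34]$, and equals $2\eta/3$ on $[\frac34,1]$.

**Linear classifiers.** Consider the maps $x\mapsto\arg\max_y\langle w_y,x\rangle$ on $\mathbb Q^d$, with ties broken towards the smaller label.

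**Theorem 4.** *For $d\ge2$, linear classifiers have floor $(1-1/K)\eta$ in both regimes. An $(\epsilon,0)$-DP learner attains expected error $(1-1/K)\eta+\alpha$ with public and private sample sizes*
$$n^U=\tilde O\Big(\frac{K^2d^2}{\alpha}\Big),\qquad n^L=\tilde O\Big(\frac{K^2d^2}{\alpha^2}+\frac{K^2d^2}{\alpha\epsilon}\Big).$$

The hard instances lie in a fixed plane, so low rank alone does not lower the floor. A margin assumption does, because it permits private learning with no public data [18].

**Other notions of shift.** The floor is unchanged if we admit only instances with $P\ge(1-\eta)Q$, which model a $1-\eta$ fraction of the population volunteering. Indeed, Algorithm 1 calls the learner only on such instances. It is also unchanged if, for a fixed $C\ge1$, we admit all instances satisfying $P(E)\le C\,Q(E)+\eta$ for every $E$. This only multiplies the error terms of Lemma 5 by at most $C$.

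### 3.3 Comparison with existing theoretical results and discussion

**Generic semi-private learners.** The covering argument of [1, 4] gives $e_{\mathcal H}(\eta)\le\eta$, and Hopkins et al. [16] study it under covariate shift. Padding the lower bound of [2] gives $\Omega(\eta)$ for binary classes of infinite Littlestone dimension. These arguments give the order of the floor. To our knowledge, its exact value and its possible shapes have not been studied. Other work treats bounded density ratios [6], distribution learning [5], and Gaussian estimation and regression [20].

**Halfspaces.** Bassily, Moran and Nandi [3] learn halfspaces when one label is private and the other is public. The upper bound in Theorem 4 is a short adaptation of their geometric idea and of the containers of Braverman et al. [8]. Abstaining outside the reach of a reference distribution is the theme of Goldwasser et al. [13].

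**Boosting.** Brukhim et al. [10] relate accuracy thresholds $1/j$ to list learning, and Bressan et al. [9] study cost-sensitive and multi-objective thresholds. Those results are non-private and have one source of data. Our second index $i$ records the interaction between two sources. The analysis of Algorithm 1 uses the energy increment behind multicalibration [15]. Balancing labels inside cells follows Casacuberta, Dwork and Vadhan [11].

**Lower bounds.** The use of Ramsey's theorem follows Alon et al. [2]. Hanneke et al. [14] showed that monotone functions with $j$ labels cannot be privately learned with lists of size $j-1$, which is the obstruction behind $\phi_{1,j}$. For $i\ge2$ we place monotone functions on paths in an expander, where public data cannot locate them. Random graphs were also recently used to separate online from private learning [21].

## 4 Conclusion

For each number of labels, the cost of shifted public data is one of finitely many explicit curves, and all of them occur. These results concern the realisable setting and ignore running time. It remains to describe $\Gamma(\mathcal H)$ combinatorially and to find the rate at which the floor can be approached.

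## References

[1] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.

[2] N. Alon, M. Bun, R. Livni, M. Malliaris, S. Moran. Private and online learnability are equivalent. JACM, 2022.

[3] R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. NeurIPS 2020.

[4] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.

[5] S. Ben-David, A. Bie, C. Canonne, G. Kamath, V. Singhal. Private distribution learning with public data: the view from sample compression. arXiv:2308.06239.

[6] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[8] M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. 2019.

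[9] M. Bressan et al. Of dice and games: a theory of generalized boosting. 2024.

[10] N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS 2023.

[11] S. Casacuberta, C. Dwork, S. Vadhan. Complexity-theoretic implications of multicalibration. STOC 2024.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[13] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.

[14] S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Private list learnability vs. online list learnability. arXiv:2506.12856.

[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[16] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. TheoretiCS, 2024.

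[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[18] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.

[19] F. Pinto, Y. Hu, F. Yang, A. Sanyal. PILLAR: How to make semi-private learning more effective. arXiv:2306.03962.

[20] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.

[21] Separating online and private learnability using random graphs. arXiv:2612.36889.

## A Proofs

### A.1 Standard tools

Every $o(1)$ below refers to $n\to\infty$ and is uniform over instances.

**Fresh blocks.** Suppose $S^L$ is cut in advance into disjoint blocks, one for each stage of a procedure. If each stage is $(\epsilon,\delta)$-DP in its block, whatever the public data and earlier outputs, then the procedure is $(\epsilon,\delta)$-DP. An $(\epsilon,\delta_n)$-DP procedure using at most $n^a$ examples, for a constant $a$, yields a scheme in the same regime: given $N$ examples, take $n=\lfloor N^{1/a}\rfloor$.

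**Covers.** Draw $\mathrm{poly}(n)$ public points and keep one hypothesis for each labelling that $\mathcal H$ induces on them. This *cover* has size $\mathrm{poly}(n)$. By the standard bound for consistent hypotheses [7], with probability $1-o(1)$ it contains an $\hat h$ with $Q(\hat h\ne h)\le n^{-2}$. We call such an $\hat h$ *good*.

**Selection.** Suppose each of $N$ candidates has a loss equal to the mean of a $[0,2]$-valued function of one private and one public example. On $n$ fresh examples, the exponential mechanism [17] is $(\epsilon,0)$-DP and has expected excess loss
$$O\big(\sqrt{\log(2N)/n}+\log(2N)/(\epsilon n)\big).$$
The loss $\Lambda_{i,j}$ is a minimum of two such losses, so we can select for it by listing each candidate twice.

### A.2 Proof of Theorem 1

We first show how short lists give an accurate classifier.

**Lemma 5.** *Consider an $\eta$-shifted instance, a pair $i\le j$, a map $L:\mathcal X\to2^{\mathcal Y}$ and a classifier $\hat h$. Assume that*
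$$P(h\notin L)\le\rho,\qquad P(|L|>j)\le\rho,\qquad Q(\hat h\ne h)\le\tau,$$
*and that either $i=j$ or $Q(|L|>i)\le\rho$. Where $|L(x)|\le j$, let $f_{L,j,\hat h}$ predict each member of $L(x)$ with probability $1/j$, and $\hat h(x)$ with the remaining probability. Elsewhere let it predict $\hat h(x)$. Then $\hat h$ or $f_{L,j,\hat h}$ has error at most $\phi_{i,j}(\eta)+3\rho+\tau$.*

*Proof.* The accuracy of $\hat h$ is at least $u-\tau$. The accuracy of $f_{L,j,\hat h}$ is at least
$$\frac1jP(h\in L,\ |L|\le j)+\Big(1-\frac ij\Big)P(\hat h=h,\ |L|\le i)\ \ge\ \frac{1-2\rho}{j}+\Big(1-\frac ij\Big)(u-\rho-\tau).$$
This is at least $u+(1-iu)/j-3\rho-\tau$. Take the better of the two and use (1). ∎

#### The upper bound

Fix $\kappa>0$. For each easy pair, run its scheme on fresh data to obtain $L_{i,j}$. Let $L$ be the pointwise intersection of these lists, or $\mathcal Y$ if no pair is easy. Draw a cover, and select among all $\hat h$ in the cover and all $f_{L,j,\hat h}$ with $j\in[K]$.

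**Privacy guarantee.** Each stage uses a fresh block, so this is a scheme.

**Accuracy guarantee.** Let $\rho$ be the sum of $\Lambda_{i,j}(L_{i,j})$ over the easy pairs. Then $\mathbb E\rho\le K^2\kappa+o(1)$ and $P(h\notin L)\le\rho$. Let $j\ge1$ be least with $P(|L|>j)\le\rho$. Let $i\ge1$ be least with $i=j$ or $Q(|L|>i)\le\rho$.

We claim that $(i,j)$ is hard. Otherwise $j\ge2$ and $L\subseteq L_{i,j}$, so minimality of $j$ gives $P(|L_{i,j}|\ge j)>\rho$. We also have $Q(|L_{i,j}|\ge i)>\rho$. For $i\ge2$ this follows from minimality of $i$, and for $i=1$ the probability equals $1$. Thus $\Lambda_{i,j}(L_{i,j})>\rho$, a contradiction.

By Lemma 5 with a good $\hat h$, the expected error is at most $\max_{\Gamma(\mathcal H)}\phi_{i,j}(\eta)+3K^2\kappa+o(1)$. Let $\kappa\to0$.

#### The lower bound

Suppose $e_{\mathcal H}(\eta)<\phi_{i,j}(\eta)$. We show that $(i,j)$ is easy. Since $\phi_{1,1}=0$, we have $j\ge2$. Choose $c>0$ and a scheme $\mathcal A_n$ with expected error at most $\phi_{i,j}(\eta)-2c+o(1)$ on $\eta$-shifted instances. Given $\kappa\in(0,1)$, put
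$$\iota=\frac{c^2\kappa^4}{8(K+1)},\qquad R=\Big\lceil\frac{2}{\iota\kappa}\Big\rceil .$$
Run Algorithm 1 on fresh data for every $\hat h$ in a cover. Select among the outputs using $\Lambda_{i,j}$.

**Privacy guarantee.** Step 1 is the Laplace mechanism. In Step 4, fix the public data and the coins that choose cells and sources. Changing one private example then changes at most one labelled example given to $\mathcal A_n$, and none of its public examples. So Step 4 is $(\epsilon,\delta_n)$-DP. The procedure uses $\mathrm{poly}(n)$ examples in fresh blocks, and is therefore a scheme.

**Accuracy guarantee.** Consider the run with a good $\hat h$. Call a round *accurate* if all its estimates $\hat\mu_s(B)$ are within $\kappa/(4(K+1)M)$ of the truth. Since $R$ and $M$ are constants, all rounds are accurate with probability $1-o(1)$. In an accurate round,
$$\mu_s(B)\ge\kappa\mu(B)+\frac{\kappa}{2M}\ \text{ if $s$ is present},\qquad \mu_s(B)\le\kappa\mu(B)+\frac{2\kappa}{M}\ \text{ otherwise}. \tag{2}$$
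Moreover, $\mu(B)/2\le\hat\mu(B)\le2\mu(B)$ for every cell in which some source is present.

*An accurate round that returns.* There are at most $M$ cells, and $\mu(\mathcal X)=2$. By (2), the cells where $s$ is absent have $\mu_s$-mass at most $4\kappa$. Hence $P(h\notin L)\le4K\kappa$.

If $\hat\mu(\mathcal U)<\kappa$, then $Q(|L|\ge i)\le\mu(\mathcal U)+4\kappa\le6\kappa$. If $\hat\mu(\mathcal V)<\kappa$, then $P(|L|\ge j)\le2\kappa$. In both cases
$$\Lambda_{i,j}(L)\le(4K+6)\kappa. \tag{3}$$

*An accurate round that continues.* Ignore cells of $\mu$-mass zero, and put $p_s(B)=\mu_s(B)/\mu(B)$. The *energy* of the partition is $\sum_{s,B}\mu(B)p_s(B)^2$, which lies in $[0,2]$. Splitting the cells $B$ into subcells $B'$ increases it by
$$\Delta=\sum_{s}\sum_{B}\sum_{B'\subseteq B}\mu(B')\big(p_s(B')-p_s(B)\big)^2\ge0 .$$

Condition on the history up to Step 4. The balanced instance is $\eta$-shifted, because $P'\ge uQ'$. By (2), the probability that some block has no matching example is at most $2n(1-\kappa/(2M))^n$. Also $Q'(\hat h\ne h)\le2M/(\kappa n^2)$, so with probability $1-o(1)$ no simulated example is mislabelled. The simulated input is thus within $o(1)$ in TV of a genuine one, and
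$$\mathbb E\,P'(g=h)\ge u+r/j+2c-o(1). \tag{4}$$

Let $\omega(B,s)$ be the probability that a draw from $P'$ uses cell $B$ and source $s$. If it is positive, then $s$ is present in $B$, and
$$\omega(B,s)\le\hat\mu(B)/\kappa\le2\mu(B)/\kappa\le2\mu_s(B)/\kappa^2. \tag{5}$$
Put $B_s=B\cap\{g=s\}$ for $s\ge1$, and $B_0=B\cap\{g=\hat h\}$. Each of these is a subcell, since $\hat h$ is constant on $B$. We have
$$P'(g=h)\le\sum_{B,s}\omega(B,s)\,\mu_s(B_s\mid B)+o(1).$$

Replace each $\mu_s(B_s\mid B)$ by $\mu(B_s\mid B)$. Given a cell drawn from $\mathcal U$, the $i$ labels in use are distinct, and by (1) each has weight at most $u$. Given a cell drawn from $\mathcal V$, the $j$ labels are distinct and each has weight $r/j$. The modified sum is therefore at most $u+r/j$.

By (5) and Cauchy–Schwarz, the replacement changes the sum by at most
$$\frac2{\kappa^2}\sum_{B,s}\mu(B_s)\,\big|p_s(B_s)-p_s(B)\big|\le\frac2{\kappa^2}\sqrt{2(K+1)\Delta}.$$
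Comparing with (4) and applying Jensen's inequality gives $\mathbb E\Delta\ge\iota$ for large $n$.

*Termination.* The total energy gain is at most $2$, so the expected number of accurate rounds that continue is at most $2/\iota$. There are $R$ such rounds with probability at most $\kappa$. Together with (3) and the selection bound, this gives $\mathbb E\Lambda_{i,j}\le(4K+8)\kappa+o(1)$ on every instance. Hence $(i,j)$ is easy. ∎

### A.3 Proof of Theorem 2

We use two lemmas, proved at the end of this section.

**Lemma 6.** *For every $T\ge2$ and $\lambda\in(0,1)$, there are a prime $p\ge1/\lambda$ and nonempty sets $S_1,\dots,S_{T-1}\subseteq\mathbb Z_p$ with the following properties.*

*(a) All nontrivial Fourier coefficients of the uniform distribution on each $S_t$ have modulus at most $\lambda$.*

*(b) The sums $\pm(s_a+\dots+s_b)$, with $a\le b$ and $s_t\in S_t$, are nonzero. Each determines its sign, its range $[a,b]$ and its summands.*

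A *private family* assigns to each $n$-element set $I\subseteq[T]$ a random function $G_I:[T]\to\{0,1\}$. We require $G_I$ and $G_{I'}$ to satisfy the $(\epsilon,\delta)$-DP inequality whenever the increasing enumerations of $I$ and $I'$ differ in one position.

**Lemma 7.** *For all $n,N,m\in\mathbb N$ and $\epsilon,\kappa>0$, there is a $T$ with the following property. For any $N$ private families, some $J\subseteq[T]$ of size $m$ satisfies, in every family,*
$$|\mathbb E G_I(t)-\mathbb E G_I(t')|\le n\delta+\kappa\qquad\text{for all } I\subseteq J \text{ and } t,t'\in J\setminus I .$$

#### The class

Let $\mathcal X_0$ be a disjoint union of groups from Lemma 6, one for each $T\ge2$ and each $\lambda\in\{\frac12,\frac13,\dots\}$. A *path* is a sequence $v_1,\dots,v_T$ in one of these groups with $v_{t+1}-v_t\in S_t$. Its points are distinct by (b).

On $\mathcal X_0\sqcup\mathbb N$, let $\mathcal H_{i,j}$ consist of the functions that

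- are non-decreasing with values in $[i]$ along one path, and equal $1$ on the rest of $\mathcal X_0$;
- are non-decreasing with values in $[j]$ on $\mathbb N$.

By (b), two points of a path determine the ordered segment between them. So the first and last sample points on a path determine which sample points lie on it, and in which order. There are therefore polynomially many labellings, and $\mathcal H_{i,j}$ is learnable.

Our class is $\bigcup_{\Gamma}\mathcal H_{i,j}$. By selection, the floor of a finite union is the maximum of the floors. It therefore suffices to treat one pair.

#### The upper bound

For each labelling of $n$ public points by $\mathcal H_{i,j}$, define a list predictor as follows. On $\mathcal X_0$, put $L=[i]$. For $x\in\mathbb N$, put $L(x)=\{y\}$ if there are public points $z\le x\le z'$ both labelled $y$, and $L(x)=[j]$ otherwise.

For the true labelling, $h\in L$ everywhere. Among $n+1$ points, at most $2j$ lie in $\mathbb N$ without being enclosed in this way by the others. By exchangeability, $\mathbb E\,Q(|L|>i)\le2j/(n+1)$. Lemma 5, a cover and selection give a pure scheme with expected error at most $\phi_{i,j}(\eta)+o(1)$.

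#### The lower bound

Fix an $(\epsilon,\delta)$-DP learner with $n$ private examples, and fix $\kappa>0$. A *pattern* $\sigma$ assigns to each rank $l\in[n]$ a distinct position in the dataset, a label $y_l$, and one of three types: background, path or line. Let $N_0$ be the number of patterns.

Choose the parameters in this order.

1. Let $m$ be a multiple of $K!$ with $(n^2+n)/m\le\kappa$.
2. Take $T$ from Lemma 7 for $(2K+1)N_0$ families and size $m+2$. Put $W=2N_0\binom Tn$.
3. Take $\lambda$ with $2TW\lambda^{1/4}\le\kappa$ and $(n+1)T\lambda\le\kappa$.

Let $Q$ be uniform on the corresponding group $\mathbb Z_p$. Draw a path with a uniform starting point and independent uniform steps.

For $I=\{t_1<\dots<t_n\}\subseteq[T]$ and a pattern $\sigma$, form a private dataset as follows. According to its type, the example of rank $l$ is a fresh point from $Q$ labelled $1$, or $(v_{t_l},y_l)$, or $(t_l,y_l)$. Run the learner with public data from $Q$, and let $g$ be its output restricted to the finite set $\mathbb Z_p\sqcup[T]$. Write $\mathbb P_{I,\sigma}$ for the joint law of $g$ and the path. For fixed $\sigma$, any fixed map from this pair to functions $[T]\to\{0,1\}$ gives a private family.

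**Mixing outside the sample.** Let $t\notin[t_1,t_n]$, and let $t'$ be the nearer of $t_1$ and $t_n$. The increment $v_t-v_{t'}$ is independent of $(g,v_{t'})$. Let $\Pi$ be its transition kernel. By (a) and Parseval's identity, for nonnegative $f_1,f_2$ on $\mathbb Z_p$,
$$\sum_{v,v'}f_1(v)\Pi(v,v')f_2(v')\le\frac{\|f_1\|_1\|f_2\|_1}{p}+\lambda\|f_1\|_2\|f_2\|_2. \tag{6}$$

For each possible output $g$, define
$$F_g(v)=\sum_{I,\sigma}\big(\mathbb P_{I,\sigma}[g,\ v_{\min I}=v]+\mathbb P_{I,\sigma}[g,\ v_{\max I}=v]\big),\qquad W_g=\|F_g\|_1 .$$
Then $\sum_gW_g=W$. Call $v$ *heavy* for $g$ if $F_g(v)>\lambda^{-1/2}W_g/p$. At most $\lambda^{1/2}p$ points are heavy. We claim that
$$\mathbb P_{I,\sigma}\big[v_t\text{ heavy},\ F_g(v_t)\ge F_g(v_{t'})\big]\le W(\lambda^{1/4}+\lambda)\le\kappa/T, \tag{7}$$
$$\mathbb P_{I,\sigma}\big[g(v_t)=y,\ v_{t'}\text{ not heavy}\big]\le\mathbb E_{I,\sigma}Q(g=y)+\kappa. \tag{8}$$

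For (7), note that whenever $F_g(v')\ge F_g(v)$,
$$\mathbb P_{I,\sigma}[g,v_{t'}=v]\le F_g(v)\le\sqrt{F_g(v)F_g(v')}.$$
Apply (6) with $f_1=\sqrt{F_g}$ and $f_2=\sqrt{F_g}\,\mathbf 1_{\text{heavy}}$. Their $\ell_2$ norms are at most $\sqrt{W_g}$. Their $\ell_1$ norms are at most $\sqrt{pW_g}$ and $\lambda^{1/4}\sqrt{pW_g}$. Now sum over $g$.

For (8), take $f_1(v)=\mathbb P_{I,\sigma}[g,v_{t'}=v]\,\mathbf 1[v\text{ not heavy}]$ and $f_2=\mathbf 1[g=y]$. Then $\|f_1\|_2\le\lambda^{-1/2}W_g/\sqrt p$ and $\|f_2\|_2\le\sqrt p$. Summing (6) over $g$ gives the main term $\mathbb E_{I,\sigma}Q(g=y)$ and an error of at most $W\lambda^{1/2}\le\kappa$.

**Privacy makes heavy points unlikely.** Let $E$ be the event that some $v_t$ is heavy. Let $t^*$ be the first maximiser of $F_g(v_t)$ over $t\in[T]$. By (7) and a union bound,
$$\mathbb P_{I,\sigma}\big[E,\ t^*\notin[t_1,t_n]\big]\le\kappa. \tag{9}$$
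Apply Lemma 7, for all patterns and all labels $y$, to the functions
$$t\mapsto\mathbf 1[E,\ t^*<t],\qquad t\mapsto\mathbf 1[g(v_t)=y],\qquad t\mapsto\mathbf 1[g(t)=y].$$
Let $t_-$ and $t_+$ be the least and greatest elements of the resulting set, and let $J$ consist of the other $m$ elements.

Fix $I\subseteq J$ and $\sigma$. By (9), the first function has mean at most $\kappa$ at $t_-$, and at least $\mathbb P_{I,\sigma}[E]-\kappa$ at $t_+$. Hence $\mathbb P_{I,\sigma}[E]\le n\delta+3\kappa$. Comparing any $t\in J\setminus I$ with $t_-$, and using (8) at $t_-$, we obtain
$$\mathbb P_{I,\sigma}[g(v_t)=y]\le\mathbb E_{I,\sigma}Q(g=y)+2n\delta+5\kappa, \tag{10}$$
$$\mathbb P_{I,\sigma}[g(t)=y]\le\mathbb P_{I,\sigma}[g(t_-)=y]+n\delta+\kappa. \tag{11}$$

**The hard instance.** On the path, cut $J$ into $i-1$ equal consecutive parts and label them $2,\dots,i$. If $i=1$, label the whole path $1$. On $\mathbb N$, cut $J$ into $j$ equal consecutive parts and label them $1,\dots,j$. Extend these labels to some $h\in\mathcal H_{i,j}$.

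To draw from $P$, choose $t\in J$ uniformly. Output a point from $Q$, or $v_t$, or $t$, with probabilities $u$, $\eta-r$ and $r$ respectively. This instance is $\eta$-shifted.

The $n$ training indices are distinct except with probability $n^2/m$. When they are distinct, they and the types determine a pair $(I,\sigma)$ independently of the path. The experiment then agrees with $\mathbb P_{I,\sigma}$ unless a background example lands on the path, which has probability at most $nT/p$. A test index lies in $I$ with probability $n/m$, and a background test point lies on the path with probability $T/p$. These four exceptions cost at most $2\kappa$ in total.

By (10) and (11), the expected accuracy is at most $2n\delta+7\kappa$ plus an average over $(I,\sigma)$ of
$$u\,\mathbb E_{I,\sigma}Q(g=1)+\frac{\eta-r}{i-1}\sum_{y=2}^i\mathbb E_{I,\sigma}Q(g=y)+\frac rj\sum_{y=1}^j\mathbb P_{I,\sigma}[g(t_-)=y].$$
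The middle term is absent if $i=1$. By (1), this expression is at most $u+r/j$. Some path therefore gives expected error at least $\phi_{i,j}(\eta)-2n\delta-7\kappa$. Let $\kappa\to0$. Since $n\delta_n\to0$ for every scheme, the theorem follows. ∎

*Proof of Lemma 6.* Let $p$ be a large odd prime. Form each $S_t$ from $q=\lceil4\lambda^{-2}\ln(16Tp)\rceil$ independent uniform elements. By Hoeffding's inequality for real and imaginary parts, (a) fails with probability at most $4Tp\,e^{-q\lambda^2/4}\le1/4$.

There are at most $T^2q^T$ formal signed sums, including the empty one. The difference of two of them is a nonzero linear form in the random elements, so it vanishes with probability $1/p$. Thus (b) fails with probability at most $T^4q^{2T}/p$, which tends to zero as $p\to\infty$. ∎

*Proof of Lemma 7.* Choose an integer $k$ with $(n+1)(2e^\epsilon+1)/\sqrt k\le\kappa$. Colour each $(n+1)$-set $Z$ by the numbers $\lfloor k\,\mathbb E G_I(t)\rfloor$, where $Z=I\cup\{t\}$. Colour each $(n+2)$-set $Z$ by the numbers $\lfloor k\,\mathbb E[G_I(t)G_I(t')]\rfloor$, where $Z=I\cup\{t,t'\}$. In both cases, index the numbers by the family and by the ranks of the removed elements in $Z$.

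The number of colours does not depend on $T$. For large $T$, Ramsey's theorem gives a set $J_0$ of size $(m+1)(k+2)$ that is homogeneous for both colourings. Let $J$ consist of its elements in positions $k+2,\,2(k+2),\dots,m(k+2)$.

Fix a family and a set $I=\{t_1<\dots<t_n\}\subseteq J$. The set $I$ cuts $J_0\setminus I$ into gaps numbered $0,\dots,n$. By homogeneity, the values $\mathbb EG_I(t)$ in gap $l$ lie in an interval $[a_l,a_l+1/k)$.

Let $D$ be the average of the random function over the $k$ elements of $J_0$ just below $t_l$, minus its average over the $k$ elements just above. Obtain $I'$ by moving $t_l$ up by $k+1$ places in $J_0$. Under $I'$, all $2k$ elements lie in one gap, so their pairwise product moments lie in a single interval $[b,b+1/k)$ with $b\ge0$. Therefore
$$\mathbb E_{I'}D^2\le\frac{2k+2k(k-1)(b+1/k)-2k^2b}{k^2}\le\frac4k .$$
Since $|D|\le1$, privacy gives $\mathbb E_I|D|\le2e^\epsilon/\sqrt k+\delta$. Hence $|a_l-a_{l-1}|\le\delta+(2e^\epsilon+1)/\sqrt k$. Summing over $l$ and adding the interval width $1/k$ proves the lemma. ∎

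### A.4 Proof of Theorem 4

#### The lower bound

Map $t\in\mathbb N=\{1,2,\dots\}$ to $(t,1,0,\dots,0)$, and map all of $\mathcal X_0$ to $(0,1,0,\dots,0)$. Each $h\in\mathcal H_{1,K}$ then becomes a non-decreasing function on $\{0,1,2,\dots\}$.

For each $y<K$, choose an affine function of $t$ that is positive where $h(t)>y$ and negative at the other nonnegative integers. Use it as the difference between the scores of labels $y+1$ and $y$. The resulting linear classifier realises $h$.

The map does not increase TV distance, so a learner for linear classifiers gives one for $\mathcal H_{1,K}$. By Section A.3, the floor is at least $\phi_{1,K}(\eta)=(1-1/K)\eta$.

#### The upper bound

Let $z_1,\dots,z_m$ be the public points, and let $V$ be their span. Let $G$ consist of a basis of $V^\perp$, its negatives, and the unit vectors in $V$ orthogonal to $\dim V-1$ linearly independent public points. Then $|G|\le2d+2m^{d-1}$.

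For $w\in\mathbb R^d$, the polyhedral cone
$$C_w=\big\{v:\ \mathrm{sign}\langle v,z_l\rangle\in\{0,\mathrm{sign}\langle w,z_l\rangle\}\text{ for all }l\big\}$$
contains $w$. It is the sum of $V^\perp$ and a pointed cone whose extreme rays are spanned by members of $G$. By Carathéodory's theorem, $w$ is a strictly positive combination of a set $G_w\subseteq G\cap C_w$ of size at most $d$.

Say that a set of vectors *splits* $x$ if two of them have inner products with $x$ of strictly opposite signs. The set $G_w$ splits no public point. If it does not split $x$, it determines $\mathrm{sign}\langle w,x\rangle$.

A candidate classifier chooses at most $d$ vectors of $G$ for each pair of labels. If none of these sets splits $x$, it predicts the label determined by the implied signs, or label $1$ if they are inconsistent. Otherwise it predicts uniformly at random. There are $\exp(O(K^2d^2\log m))$ candidates, and we select among them.

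**Privacy guarantee.** The candidates depend only on public data, and selection is $(\epsilon,0)$-DP.

**Accuracy guarantee.** Consider the candidate given by the sets $G_{w_y-w_{y'}}$ of the target. It is correct outside its set $Z$ of split points, and $Z$ contains no public point.

The set $Z$ is a fixed Boolean combination of at most $K^2d$ halfspaces. Such sets form a class of VC dimension $O(K^2d^2\log(Kd))$. By the $\varepsilon$-net theorem [7], $m=\tilde O(K^2d^2/\alpha)$ ensures $\mathbb E\,Q(Z)\le\alpha/2$. The candidate's expected error is then
$$(1-1/K)\,\mathbb E\,P(Z)\le(1-1/K)\eta+\alpha/2 .$$
With the stated private sample size, selection adds at most $\alpha/2$. ∎
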